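# Generalized ε-quasi-solutions in multiobjective optimization: Short proofs of existence criteria and of an asymptotic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, López and Novo studied the existence, the limit behavior and the optimality conditions of generalized ε-quasi-solutions. We treat these questions by elementary means, for lower semicontinuous objectives and coradiant error sets that are stable under addition of the order cone. For convex problems in reflexive spaces, with a closed convex error set and a coercive, lower semicontinuous, sublinear weight, we obtain a recession condition that is necessary and sufficient for existence. The proof consists of a halving iteration and one convexity estimate. The same estimate bounds the asymptotic cone of the solution set of a convex problem in any Banach space. We add a limit theorem and, for Lipschitz objectives, convex error sets and the norm weight, a multiplier rule. Only the opening part of the original article was available, so we have not verified that our theorems contain its numbered statements.

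*MSC:* 90C29, 90C46, 49J52

*Keywords:* Multiobjective optimization; Quasi-solutions; Existence theorems; Asymptotic cone; Ekeland's variational principle

## 1. Introduction

Let $C$ be a nonempty closed subset of a Banach space $X$, let $f:X\to\mathbb R^m$, and let $D\subset\mathbb R^m$ be a closed pointed convex cone. Write $y\le_D z$ when $z-y\in D$. Our subject is the problem

$$D-\operatorname{Min}\{f(x):x\in C\}.\tag{$\mathcal P$}$$

The model for the solution concepts below is a strict form of a notion that Loridan [1] introduced for $D=\mathbb R^m_+$.

**Definition 1.1.** Let $q\in D\setminus\{0\}$ and $\varepsilon>0$. A point $x_0\in C$ is a *strict $\varepsilon q$-quasi-solution* if no $x\in C\setminus\{x_0\}$ satisfies $f(x)+\varepsilon\|x-x_0\|q\le_D f(x_0)$.

Gutiérrez, López and Novo [2] extended Loridan's notion to a concept that covers several kinds of approximate efficiency. They studied its limit as $\varepsilon\to0$, proved existence results and a bound for the solution set of convex problems by asymptotic analysis, and derived optimality conditions. We take the existence results and the bound as their main theorem. In the model case, our version reads as follows.

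**Theorem 1.1.** *Let $X$ be reflexive, $C$ convex, and $f$ $D$-convex and $D$-lower semicontinuous. The set $Q$ of strict $\varepsilon q$-quasi-solutions is nonempty if and only if there is no unit vector $v\in C^\infty$ such that*

$$f(b+sv)+\varepsilon sq\le_D f(b)\qquad\forall b\in C,\ \forall s>0.$$

*Moreover, every unit vector $v\in Q^\infty$ satisfies $f(b+sv)-f(b)\notin\varepsilon sq+\operatorname{int}(D)$ for all $b\in C$ and $s>0$.*

The proof attaches to each feasible point $a$ a number $T(a)$ that measures how much $a$ can still be improved. The solutions are the zeros of $T$. If $T(a)$ is finite, repeated halving leads to a zero. If it is infinite, convexity produces a direction of linear descent, and the estimate used for this also gives the bound. We do not scalarize or truncate the problem, and we quote no variational principle or existence theorem. Ekeland's principle [3], which is Theorem 1.1 of [2], is a special case of the first step.

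The ingredients have well-known precedents. The iteration is of the type used in the ordering principles of [4,5]. Theorem 4.1 is a variant of the vector Ekeland principles with set perturbations of [6–8]. Recession criteria for exact efficient points appear in [9,10], and Deng [11] characterized the existence of ε-weak minima of convex problems. For exact solutions, results like Theorem 4.3 and Corollary 4.2 are found in [12–14]. Coradiant error sets come from [15]. Quasi-solutions were developed further in [16–18], and multiplier rules for them in [19].

**Scope.** We had access only to the abstract, the introduction and the start of Section 2 of [2], and only to the abstracts of [16–19]. Definition 3.1 is therefore a reconstruction of the concept of [2], in the usual format of an error set and a weight. We cannot certify that every statement of [2] is recovered at full strength, or that no shorter proof is in print. What we establish are the theorems stated below. The criteria in Theorems 4.1 and 4.2 are necessary and sufficient under their hypotheses.

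Section 2 lists the tools. Section 3 defines the solutions and treats their limit behavior. Section 4 contains the existence results and the bound, and Section 5 the multiplier rule.

## 2. Notations and preliminaries

The Euclidean norm is $|\cdot|$, the distance to a set $A$ is $d(\cdot,A)$, and the closed unit ball of $X^*$ is $B^*$. For $\lambda\in\mathbb R^m$ and $G\subset\mathbb R^m$ put

$$f_\lambda=\langle\lambda,f(\cdot)\rangle,\qquad \tau_G(\lambda)=\inf_{g\in G}\langle\lambda,g\rangle,\qquad D^+=\{\lambda:\tau_D(\lambda)\ge0\}.$$

The efficient set $\mathrm E$ consists of the points $x_0\in C$ with $f(x_0)-f(x)\notin D\setminus\{0\}$ for all $x\in C$. Replacing $D\setminus\{0\}$ by $\operatorname{int}(D)$ gives the weak efficient set $\mathrm{WE}$. The cone $D$ is *solid* if its interior is nonempty.

We call $f$ *$D$-lower semicontinuous* ($D$-lsc) if, whenever $x_k\to x$ in $C$, there are $e_k\to0$ with $f(x)\le_D f(x_k)+e_k$. Continuous maps are $D$-lsc. For $D=\mathbb R^m_+$ the condition says that each component is lsc on $C$. We call $f$ *$D$-convex* on a convex set (by default $C$) if

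$$f((1-\theta)x+\theta x')\le_D(1-\theta)f(x)+\theta f(x')$$

for all $x,x'$ in that set and all $\theta\in[0,1]$.

The asymptotic cone $A^\infty$ is the set of norm limits of sequences $a_k/t_k$ with $a_k\in A$ and $t_k\to\infty$. If $A$ is convex, then $\operatorname{cl}(A)+A^\infty\subset\operatorname{cl}(A)$.

Section 4 uses two facts from functional analysis. Closed convex sets are weakly closed, and bounded sequences in a reflexive space have weakly convergent subsequences.

Section 5 also uses the following standard facts; see [20, Chapter 2] for the first three.

* **(C1)** If $g$ is Lipschitz near $x$, Clarke's derivative $g^\circ(\cdot\,;v)$ is upper semicontinuous at $x$. Moreover, $g^\circ(x;\cdot)$ is the support function of the weak\* compact convex set $\partial g(x)$.
* **(C2)** Clarke's normal cone $N(C,x)$ contains the subdifferential of $d(\cdot,C)$ at $x\in C$. For convex data, $\partial$ and $N$ are those of convex analysis.
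* **(C3)** If $g$ is $L$-Lipschitz on $U$ and $x$ minimizes $g$ on $A\subset U$, then $x$ minimizes $g+L\,d(\cdot,A)$ on $U$.
* **(C4)** The Euclidean distance to a nonempty convex cone $K$ is differentiable outside $\operatorname{cl}(K)$. Its gradient there is a unit vector whose inner product with each element of $K$ is nonpositive.

## 3. Generalized ε-quasi-solutions

A *weight* is a function $\varphi:X\to\mathbb R_+$ that vanishes exactly at $0$.

**Definition 3.1.** Let $\emptyset\ne G\subset\mathbb R^m$, let $\varphi$ be a weight and let $\varepsilon>0$. A point $x_0\in C$ is a *generalized ε-quasi-solution* of $(\mathcal P)$ if

$$f(x_0)-f(x)\notin\varepsilon\varphi(x-x_0)G\qquad\forall x\in C\setminus\{x_0\}.$$

These points form the set $Q(G,\varphi,\varepsilon)$, abbreviated $Q_\varepsilon$.

From now on the error set $G$ is assumed to satisfy

$$0\notin G,\qquad G+D\subset G,\qquad tG\subset G\quad\forall t\ge1.\tag{1}$$

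The last condition, coradiance, follows from the second when $G\subset D$.

**Remark 3.1.** (a) Let $q\in D\setminus\{0\}$ and $\varphi=\|\cdot\|$. The sets $q+D$, $q+(D\setminus\{0\})$ and, for solid $D$, $q+\operatorname{int}(D)$ give Definition 1.1, Loridan's notion and its weak version. The weight equal to $1$ off the origin gives ε-efficiency with respect to $G$. Both weights are lsc and subadditive.

(b) If $G'$ is any nonempty subset of $G$, $\varphi'\ge\varphi$ and $\varepsilon'\ge\varepsilon$, coradiance gives

$$Q(G,\varphi,\varepsilon)\subset Q(G',\varphi',\varepsilon').\tag{2}$$

Thus existence passes to smaller error sets and larger weights, with no regularity required of them.

(c) Let $y\in\operatorname{int}(D)$ and $g\in G$. For small $r>0$ we have $y\in r(g+\operatorname{int}(D))$. Hence

$$\operatorname{int}(D)\subset\bigcup_{r>0}r\operatorname{int}(G).\tag{3}$$

By (2) the sets $Q_\varepsilon$ are nested, so their Painlevé–Kuratowski limit as $\varepsilon\downarrow0$ is $\bigcap_{\varepsilon>0}\operatorname{cl}(Q_\varepsilon)$.

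**Theorem 3.1.**

(i) *The set $\bigcap_{\varepsilon>0}Q_\varepsilon$ contains $\mathrm E$ if $G\subset D$. It equals $\mathrm E$ if $\bigcup_{r>0}rG=D\setminus\{0\}$, and it equals $\mathrm{WE}$ if $G\subset\operatorname{int}(D)$.*

(ii) *If $D$ is solid, $f$ is $D$-lsc and $\varphi$ is locally bounded on $X\setminus\{0\}$, then $\lim_{\varepsilon\downarrow0}Q_\varepsilon\subset\mathrm{WE}$. Equality holds if also $G\subset\operatorname{int}(D)$.*

**Proof.** (i) A point $x_0\in C$ lies in every $Q_\varepsilon$ exactly when $f(x_0)-f(C)$ misses $\bigcup_{r>0}rG$. The claims follow from this and (3).

(ii) Let $x_k\in Q_{\varepsilon_k}$, $\varepsilon_k\to0$ and $x_k\to x_0$. Suppose that $f(x_0)-f(x)\in\operatorname{int}(D)$ for some $x\in C$. Then $x\ne x_0$, so $r_k=\varepsilon_k\varphi(x-x_k)$ is eventually positive and tends to $0$. Fix $g\in G$ and take $e_k\to0$ with $f(x_0)\le_D f(x_k)+e_k$. For large $k$,

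$$r_kg\le_D f(x_0)-f(x)-e_k\le_D f(x_k)-f(x).$$

Thus $f(x_k)-f(x)\in r_kG$, contradicting $x_k\in Q_{\varepsilon_k}$. The equality statement follows from (i). □

## 4. Existence results

Fix $\varepsilon>0$. For $a,x\in C$ and $t\ge0$ write

$$x\preceq_t a\iff\varphi(x-a)\le t\ \text{ and }\ f(a)-f(x)\in\varepsilon tG.$$

Since $a\preceq_0a$, we may define

$$T(a)=\sup\{t\ge0:\ x\preceq_t a\text{ for some }x\in C\}\in[0,\infty].$$

Then

$$a\in Q_\varepsilon\iff T(a)=0.\tag{4}$$

Indeed, a point $x$ violating Definition 3.1 at $a$ satisfies $x\preceq_t a$ with $t=\varphi(x-a)>0$. Conversely, if $x\preceq_t a$ with $t>0$, then (1) gives $x\ne a$ and $tG\subset\varphi(x-a)G$, so $a\notin Q_\varepsilon$.

**Theorem 4.1.** *Let $f$ be $D$-lsc and $G$ closed and convex. Let $\varphi$ be lsc and subadditive, with $\varphi\ge c\min\{1,\|\cdot\|\}$ for some $c>0$. Then $Q_\varepsilon\ne\emptyset$ if and only if $T(a)<\infty$ for some $a\in C$. For every such $a$ there are $\bar x\in Q_\varepsilon$ and $t\le T(a)$ with $\bar x\preceq_t a$.*

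**Proof.** Necessity follows from (4). Since $\varphi$ is subadditive and $sG+tG=(s+t)G$, the relations $y\preceq_s x$ and $x\preceq_t b$ imply $y\preceq_{s+t}b$. Consequently,

$$x\preceq_t b\implies T(x)+t\le T(b).\tag{5}$$

Let $T(a)<\infty$ and put $x_0=a$. If $T(x_n)=0$, stop and take $\bar x=x_n$. Otherwise choose $x_{n+1}\preceq_{t_n}x_n$ with $t_n\ge T(x_n)/2$. By (5), $T(x_{n+1})\le T(x_n)/2$, and so

$$\varphi(x_{n+1}-x_n)\le t_n\le T(x_n)\le2^{-n}T(a).$$

If the process never stops, it follows that $\sum\|x_{n+1}-x_n\|<\infty$, so $x_n\to\bar x\in C$. Take $e_k\to0$ with $f(\bar x)\le_D f(x_k)+e_k$. For $k>n$ and $s_{nk}=t_n+\dots+t_{k-1}$ we have $x_k\preceq_{s_{nk}}x_n$, whence

$$\varphi(x_k-x_n)\le s_{nk},\qquad \frac{f(x_n)-f(\bar x)+e_k}{\varepsilon s_{nk}}\in G.$$

Letting $k\to\infty$ gives $\bar x\preceq_{s_n}x_n$, where $s_n=\sum_{i\ge n}t_i$. By (5), $T(\bar x)\le T(x_n)\to0$, so $\bar x\in Q_\varepsilon$. The case $n=0$ gives the last assertion. □

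**Remark 4.1 (Ekeland's principle).** Let $m=1$, $D=\mathbb R_+$, and let $f$ be lsc with $f(a)\le\inf_Cf+\eta$, where $\eta>0$. Given $\alpha>0$, take $G=[1,\infty)$, $\varphi=\|\cdot\|$ and $\varepsilon=\eta/\alpha$. Then $T(a)\le\alpha$. Hence some $\bar x\in C$ with $\|\bar x-a\|\le\alpha$ and $f(\bar x)\le f(a)$ is the unique minimizer of $f+(\eta/\alpha)\|\cdot-\bar x\|$ on $C$.

For convex problems, the finiteness of $T$ is governed by recession directions. Given $F\subset\mathbb R^m$, define the set of directions along which $f$ decreases at a rate in $F$:

$$R(F)=\{v\in X:\ b+sv\in C\text{ and }f(b)-f(b+sv)\in sF\ \ \forall b\in C,\ \forall s>0\}.$$

**Lemma 4.1.** *Let $C$ be convex and $f$ $D$-convex and $D$-lsc. Let $F$ be closed with $F+D\subset F$. Suppose that $a,x_k\in C$, $t_k\to\infty$ and $f(a)-f(x_k)\in t_kF$. If $x_k/t_k\to v$ in norm, then $v\in R(F)$. If $F$ is convex, weak convergence suffices.*

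**Proof.** Fix $b\in C$ and $s>0$, and put $\delta(z)=d(f(b)-f(z),sF)$. The function $d(\cdot,sF)$ is $1$-Lipschitz and nonincreasing for $\le_D$, and it is convex if $F$ is. Hence the sets $C_\eta=\{z\in C:\delta(z)\le\eta\}$ are closed, and convex if $F$ is.

Let $\theta_k=s/t_k$. The points $z_k=b+\theta_k(x_k-b)$ lie in $C$ for large $k$ and tend to $b+sv$ in the given topology. By convexity,

$$f(b)-f(z_k)\in\theta_k\big(f(b)-f(x_k)\big)+D\subset\theta_k\big(f(b)-f(a)\big)+sF.$$

Thus $\delta(z_k)\to0$, so $b+sv\in C_\eta$ for every $\eta>0$. Since $sF$ is closed, the claim follows. □

**Theorem 4.2.** *Let $X$ be reflexive, $C$ convex, $f$ $D$-convex and $D$-lsc, $G$ closed and convex, and $\varphi\ge c\|\cdot\|$ for some $c>0$.*

(i) *If $\varphi$ is lsc and sublinear, then*

$$Q_\varepsilon\ne\emptyset\iff\varepsilon\varphi(v)>1\quad\forall v\in R(G).$$

(ii) *With no further assumption on $\varphi$, the set $Q_\varepsilon$ is nonempty for every $\varepsilon>0$ if and only if $R(G)=\emptyset$.*

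**Proof.** If $v\in R(G)$ and $\varepsilon\varphi(v)\le1$, then $b+v\preceq_{1/\varepsilon}b$ for every $b\in C$, and $Q_\varepsilon=\emptyset$ by (4). This proves necessity in both parts.

For sufficiency in (i), suppose that $Q_\varepsilon=\emptyset$ and fix $a\in C$. By Theorem 4.1 there are $x_k\preceq_{t_k}a$ with $t_k\to\infty$. The vectors $(x_k-a)/(\varepsilon t_k)$ lie in the bounded closed convex set $\{u:\varepsilon\varphi(u)\le1\}$. A subsequence converges weakly to a point $v$ of this set. Lemma 4.1, with $F=G$ and $\varepsilon t_k$ in place of $t_k$, gives $v\in R(G)$.

For sufficiency in (ii), apply (i) to the weight $c\|\cdot\|$ and use (2). □

The bound needs neither reflexivity nor closedness or convexity of $G$. Put

$$\varphi^\sharp(v)=\inf_{r>0}\ \sup\{\varphi(-tu)/t:\ t>1/r,\ \|u-v\|<r\}.$$

This equals $\|v\|$ for the norm weight and $0$ for bounded weights.

**Theorem 4.3.** *Let $C$ be convex and $f$ $D$-convex and $D$-lsc. If $v\in(Q_\varepsilon)^\infty$ and $\rho>\varphi^\sharp(v)$, then $v\in C^\infty$ and*

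$$f(b+sv)-f(b)\notin\varepsilon\rho s\operatorname{int}(G)\qquad\forall b\in C,\ \forall s>0.$$

**Proof.** Take $x_k\in Q_\varepsilon$ and $t_k\to\infty$ with $x_k/t_k\to v$, and fix $a\in C$. For large $k$ we have $\varphi(a-x_k)\le\rho t_k$. Since $T(x_k)=0$, this forces $f(x_k)-f(a)\notin\varepsilon\rho t_kG$. Apply Lemma 4.1 to $F=\mathbb R^m\setminus(-\varepsilon\rho\operatorname{int}(G))$, which is closed and satisfies $F+D\subset F$ by (1). □

**Proof of Theorem 1.1.** Take $G=q+D$ and $\varphi=\|\cdot\|$. A unit vector $v$ satisfies the displayed condition of Theorem 1.1 exactly when $v/\varepsilon\in R(G)$. By (1), the set $R(G)$ omits $0$ and is stable under multiplication by numbers $t\ge1$. So it contains a vector of norm $1/\varepsilon$ exactly when it contains one of norm at most $1/\varepsilon$, and Theorem 4.2(i) gives the equivalence. The bound follows from Theorem 4.3 by letting $\rho\downarrow1$, since $\operatorname{int}(D)$ is open. □

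**Remark 4.2.** (a) For convex data and $v\in C^\infty$, let

$$f_\lambda^\infty(v)=\sup_{b\in C,\,s>0}\frac{f_\lambda(b+sv)-f_\lambda(b)}{s}$$

be the recession function. A closed convex $G$ satisfying (1) is the intersection of the sets $\{y:\langle\lambda,y\rangle\ge\tau_G(\lambda)\}$ with $\lambda\in D^+$. Therefore

$$R(G)=\{v\in C^\infty:\ f_\lambda^\infty(v)\le-\tau_G(\lambda)\ \ \forall\lambda\in D^+\}.$$

(b) Let $G=q+(D\setminus\{0\})$ with $q\in D\setminus\{0\}$, or $G=q+\operatorname{int}(D)$ with $q\in\operatorname{int}(D)$. Then $t(q+D)\subset G\subset q+D$ for all $t>1$. Put

$$\varepsilon_*=\sup\{1/\|v\|:v\in R(q+D)\},\qquad\sup\emptyset=0.$$

Under the hypotheses of Theorem 1.1, it follows that $Q(G,\|\cdot\|,\varepsilon)$ is nonempty for $\varepsilon>\varepsilon_*$ and empty for $\varepsilon<\varepsilon_*$.

Recession functions cannot decide the case $\varepsilon=\varepsilon_*$. Take $C=D=\mathbb R_+$ and $G=(1,\infty)$. The functions $-x$ and $e^{-x}-x$ have the same recession function on $C$, and $\varepsilon_*=1$. Yet $Q_1=C$ for the first and $Q_1=\emptyset$ for the second.

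**Example 4.1.** Reflexivity cannot be dropped from Theorem 4.2. Let $C=X=\ell^1$, $D=\mathbb R_+$, $G=[1,\infty)$ and $\varphi=\|\cdot\|$. The function $f(x)=-\sum_n\min\{x_n,1\}$ is convex and Lipschitz. Every $x$ has a coordinate below $1/2$, and adding $1/2$ to it lowers $f$ by $1/2$. Hence $Q_1=\emptyset$. However $R(G)=\emptyset$, because dominated convergence gives

$$\frac{f(0)-f(sv)}s=\sum_n\min\{v_n,1/s\}\longrightarrow\sum_n\min\{v_n,0\}\le0\qquad(s\to\infty).$$

The next two consequences cover weights that are not coercive.

**Corollary 4.1.** *Let $f$ be $D$-lsc and $\varphi\ge c\min\{1,\|\cdot\|\}$ for some $c>0$. Then $Q_\varepsilon\ne\emptyset$ for all $\varepsilon>0$ in each of the following cases:*

(a) *$f_\lambda$ is bounded below on $C$ for some $\lambda\in D^+$ with $\tau_G(\lambda)>0$;*

(b) *$G=H+D$ with $H\subset D\setminus\{0\}$ compact and convex, and $(f(C)+D)^\infty\cap(-H)=\emptyset$.*

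*For $G$ as in* (b)*, suppose also that $H\subset\operatorname{int}(D)$, $f(C)+D$ is convex and $\varphi$ is bounded. Then the disjointness in* (b) *is necessary for any $Q_\varepsilon$ to be nonempty.*

**Proof.** Put $A=f(C)+D$ and fix $a\in C$. For sufficiency, (2) lets us take $\varphi=c\min\{1,\|\cdot\|\}$. In case (a) it also lets us enlarge $G$ to the half-space $\{y:\langle\lambda,y\rangle\ge\tau_G(\lambda)\}$. By Theorem 4.1 it remains to show that $T(a)<\infty$.

In case (a), $\varepsilon\tau_G(\lambda)T(a)\le f_\lambda(a)-\inf_Cf_\lambda$. In case (b), $T(a)=\infty$ would give $f(a)-\varepsilon t_kh_k\in A$ with $t_k\to\infty$ and $h_k\in H$. A cluster point $h\in H$ of $(h_k)$ would then satisfy $-h\in A^\infty$.

For necessity, let $h\in H$ with $-h\in A^\infty$, and take $t>\sup\varphi$. Then

$$f(a)-\varepsilon th=\big(f(a)-(\varepsilon t+1)h\big)+h\in\operatorname{cl}(A)+\operatorname{int}(D)\subset A.$$

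Hence $T(a)\ge t>0$. Since $a$ was arbitrary, $Q_\varepsilon=\emptyset$. □

**Corollary 4.2.** *Let $X$ be finite dimensional, $D$ solid, $G\subset D$, $C$ convex, and $f$ $D$-convex and $D$-lsc. Suppose that*

$$W:=\{v\in C^\infty:\ f(b+sv)-f(b)\notin\operatorname{int}(D)\ \ \forall b\in C,\ \forall s>0\}=\{0\}.$$

*Then $\emptyset\ne\mathrm E\subset Q_\varepsilon$ for every weight and every $\varepsilon>0$. If $\varphi(u)=o(\|u\|)$ as $\|u\|\to\infty$, every $Q_\varepsilon$ is bounded. If $\varphi(u)=O(\|u\|)$ as $\|u\|\to\infty$, then $Q_\varepsilon$ is bounded for small $\varepsilon$.*

**Proof.** Fix $a\in C$. The closed set $S=\{x\in C:f(x)\le_Df(a)\}$ is bounded, for otherwise Lemma 4.1 with $F=D$ gives a unit vector in $R(D)\subset W$. Since $D$ is closed and pointed, some $\lambda$ is positive on $D\setminus\{0\}$. The lsc function $f_\lambda$ has a minimizer on $S$, and this point is efficient. The inclusion $\mathrm E\subset Q_\varepsilon$ is in Theorem 3.1(i).

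If the first boundedness claim fails, some $(Q_\varepsilon)^\infty$ contains a unit vector $v$, and $\varphi^\sharp(v)=0$. If the second fails, choose $x_k\in Q_{1/k}$ with $\|x_k\|\ge k$ and let $v$ be a cluster point of $x_k/\|x_k\|$. Then $v\in(Q_\varepsilon)^\infty$ for all $\varepsilon$, and $\varphi^\sharp(v)<\infty$. In both cases the product $\varepsilon\rho$ in Theorem 4.3 can be any positive number. By (3), $v\in W$, a contradiction. □

## 5. Optimality conditions

In this section $\varphi=\|\cdot\|$, and $D$ need not be solid. The proof adapts Clarke's derivation of multipliers from Ekeland's principle [20, Theorem 6.1.1].

**Theorem 5.1.** *Let $G$ be convex and $f$ Lipschitz near $x_0\in C$. If $x_0\in Q_\varepsilon$, there is $\lambda\in D^+\setminus\{0\}$ with $\tau_G(\lambda)\ge0$ and*

$$0\in\partial f_\lambda(x_0)+\varepsilon\tau_G(\lambda)B^*+N(C,x_0).\tag{6}$$

*The converse holds if $C$ is convex, $f$ is $D$-convex on $X$ and $G$ is open.*

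**Proof.** Define

$$K=\{(\varepsilon tg,r):\ t>0,\ r\le t,\ g\in G\},\qquad\Phi(x)=\big(f(x_0)-f(x),\|x-x_0\|\big).$$

The set $K\subset\mathbb R^{m+1}$ is a convex cone not containing $0$, and (4) says that $\Phi(C)\cap K=\emptyset$. Choose a unit vector $p$ in the relative interior of $K$, so that $\operatorname{cl}(K)+rp\subset K$ for all $r>0$. Let $U$ be a closed ball around $x_0$ on which $\Phi$ is $L$-Lipschitz, and put $h=d(\cdot,C\cap U)$.

For small $\delta>0$, the function $\psi(x)=d(\Phi(x)-\delta^2p,K)$ is positive on $C$, and $\psi(x_0)\le\delta^2$. Remark 4.1 on $C\cap U$, followed by (C3), gives $x_\delta\in C$ with $\|x_\delta-x_0\|\le\delta$ that minimizes

$$\psi+\delta\|\cdot-x_\delta\|+(L+1)h$$

on $U$. By (C4), $d(\cdot,K)$ has a unit gradient $(-\lambda_\delta,\mu_\delta)$ at $\Phi(x_\delta)-\delta^2p$, and this gradient is nonpositive on $K$. Taking upper limits of difference quotients at the interior point $x_\delta$ of $U$, we obtain

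$$0\le f_{\lambda_\delta}^\circ(x_\delta;v)+(|\mu_\delta|+\delta)\|v\|+(L+1)h^\circ(x_\delta;v)\qquad\forall v\in X.$$

Along some sequence $\delta\to0$, the pairs $(\lambda_\delta,\mu_\delta)$ converge to a unit vector $(\lambda,\mu)$. It satisfies $\mu r\le\varepsilon\langle\lambda,g\rangle$ for all $r\le1$ and $g\in G$. Hence $0\le\mu\le\varepsilon\tau_G(\lambda)$. This forces $\lambda\ne0$, and also $\lambda\in D^+$ because $G+D\subset G$.

Since $f^\circ_{\lambda_\delta}(x_\delta;v)\le f^\circ_\lambda(x_\delta;v)+L|\lambda_\delta-\lambda|\,\|v\|$, fact (C1) gives

$$0\le f_\lambda^\circ(x_0;v)+\varepsilon\tau_G(\lambda)\|v\|+(L+1)h^\circ(x_0;v)\qquad\forall v\in X.$$

The right side is the support function of the weak\* compact convex set

$$\partial f_\lambda(x_0)+\varepsilon\tau_G(\lambda)B^*+(L+1)\partial h(x_0),$$

which therefore contains $0$. As $h=d(\cdot,C)$ near $x_0$, fact (C2) yields (6).

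For the converse, (6) and convexity give

$$f_\lambda(x_0)-f_\lambda(x)\le\varepsilon\tau_G(\lambda)\|x-x_0\|\qquad\forall x\in C.$$

Since $G$ is open and $\lambda\neq0$, we have $\langle\lambda,g\rangle>\tau_G(\lambda)$ for every $g\in G$. Thus $x_0\in Q_\varepsilon$. □
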